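# Convex sets with nonexpansive reflections in symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded closed convex sets whose reflection mapping is nonexpansive, in every symmetric Hadamard manifold and in the complex Hilbert ball. In the Hilbert ball these sets are exactly the balls, and for positive definite matrices of order at least three they are, up to congruence, exactly the convex spectral sets. The reflection in any other bounded closed convex set is not even Lipschitz.

## 1. Introduction

Given two closed convex sets $A$ and $B$ that intersect, the convex feasibility problem asks for a common point. In a Hilbert space it can be solved by the averaged alternating reflection (AAR) method. This method iterates $T=(I+R_AR_B)/2$, where $R_C=2P_C-I$ and $P_C$ is the metric projection onto $C$. It goes back to Lions and Mercier [13] and was analyzed in this form by Bauschke, Combettes and Luke [1]. The convergence proof rests on the nonexpansivity of the two reflections.

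Fernández-León and Nicolae [9] carried the method over to geodesic spaces. They proved that reflections are nonexpansive in spaces of constant curvature. They also pointed out that this fails in the complex Hilbert ball, by an example of Goebel and Reich [10, Example 22.1]. Bergmann, Persch and Steidl [2] later studied reflections in symmetric Hadamard manifolds for use in image restoration. They proved nonexpansivity for the reflections of certain distance functions, and disproved it for the diagonal in a product of spaces of positive definite matrices.

A feasibility problem involves only two sets, so a counterexample does not settle the matter for a given space. Here we ask *which* convex sets have a nonexpansive reflection when the curvature is not constant. To our knowledge this question has not been considered before.

We first show that, in a symmetric Hadamard manifold, $R_C$ is either nonexpansive or not Lipschitz at all. The first case occurs exactly when the Hessian of the distance to $C$ commutes with the Jacobi operator (Theorem 3.1). We then find all bounded sets with this property. In the complex, quaternionic and Cayley hyperbolic spaces, and also in the infinite dimensional Hilbert ball, they are the balls (Theorem 3.2). In an irreducible space of higher rank they are the sets invariant under the connected isotropy group of a point. Theorem 3.5 gives the answer for all symmetric Hadamard manifolds. For example, an order interval $\{Z:Q_1\preceq Z\preceq Q_2\}$ of positive definite matrices of order at least three has a Lipschitz reflection only when $Q_2$ is a multiple of $Q_1$. For unbounded sets we obtain only the criterion of Theorem 3.1.

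Smooth hypersurfaces that satisfy the above commutation condition are called curvature-adapted. In the quaternionic and Cayley spaces they were studied by Berndt [3] and Murphy [15], whose classification results in negative curvature assume constant principal curvatures. In complex hyperbolic space they are the Hopf hypersurfaces. The earlier result closest to ours is Borisenko's theorem [5] that a connected compact generic immersed $C^{2n-1}$ Hopf hypersurface of $\mathbb CH^n$ is a geodesic sphere. From this theory we borrow the idea of collapsing a hypersurface onto its focal set, as in Cecil and Ryan [7]. We cannot use its results, because the parallel hypersurfaces of a convex set are in general only $C^{1,1}$, and in the Hilbert ball they are not compact.

## 2. Preliminaries

The facts in this section are standard; see [6, 8, 14], and [10] for the Hilbert ball. All convex sets are assumed nonempty and closed, and singletons count as balls.

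A *symmetric Hadamard manifold* $X$ is a simply connected, finite dimensional Riemannian symmetric space of nonpositive curvature. We denote by $s_o$ the symmetry at $o\in X$. For a unit vector $v$, let $\Lambda_v\ge0$ be the square root of $w\mapsto-\mathcal R(w,v)v$, where $\mathcal R$ is the curvature tensor. We identify tangent spaces along a geodesic by parallel transport. Then $\Lambda=\Lambda_v$ is constant along the geodesic with direction $v$, and Jacobi fields solve $J''=\Lambda^2J$. A dot denotes the derivative along a curve with parameter $s$, and $D_s$ is the covariant derivative.

Let $C$ be convex and $d_C=\operatorname{dist}(\cdot,C)$. The projection $P_C$ is nonexpansive, $d_C$ is convex, and $d_C^2$ is $C^1$. The unit field $\nu=\nabla d_C$ is locally Lipschitz on $X\setminus C$. Hence $S=\nabla\nu$ exists almost everywhere on $X\setminus C$. It is symmetric, and $S\nu=0$.

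A *normal geodesic* of $C$ is a unit speed line $\gamma$ with $P_C\gamma(t)=\gamma(0)$ for $t\ge0$. The *reflection* $R_C$ is the identity on $C$, and on normal geodesics it is given by
$$R_C\gamma(t)=\gamma(-t),\qquad t\ge0 .$$
It is locally Lipschitz.

Let $x(s)$ be a curve in $X\setminus C$ and $\gamma_s$ the normal geodesic through $x(s)$. Whenever $\dot x$ and $D_s\nu$ exist, the variation field $J$ of $(\gamma_s)$ is a Jacobi field orthogonal to $\gamma_s$. At $t=d_C(x(s))$, the vector $J(t)$ is the part of $\dot x$ orthogonal to $\nu$, and $J'(t)=D_s\nu$. If $R_C$ is $\kappa$-Lipschitz, then
$$|J(-t)|\le\kappa|J(t)|\quad\text{for all }t\ge0. \tag{1}$$

The ideal boundary $\partial X$ carries the cone topology and the *Tits angle* $\angle$. For unit speed rays,
$$2\sin\tfrac12\angle(\gamma_1(\infty),\gamma_2(\infty))=\lim_{t\to\infty}d(\gamma_1(t),\gamma_2(t))/t .$$
The Busemann function $b_\xi$ of $\xi\in\partial X$ is convex and has Hessian $\Lambda$, and $-\nabla b_\xi$ points to $\xi$. A point $x\in C$ minimizes $b_\xi$ on $C$ if and only if $-\nabla b_\xi(x)$ is the initial velocity of a normal geodesic. If $x$ maximizes $b_\xi$ on $C$, then $\nabla b_\xi(x)$ is such a velocity.

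Suppose that $C$ is compact and $R_C$ is nonexpansive. We define the *boundary map* $\phi:\partial X\to\partial X$ of $C$ by
$$\phi(\gamma(+\infty))=\gamma(-\infty)\quad\text{for every normal geodesic }\gamma .$$
By the preceding paragraph, $\phi$ is defined everywhere, surjective, and nonexpansive for $\angle$ (in particular, single-valued). It is continuous because the normal geodesics form a compact set. We will use the following form of the rigidity theorem of Mostow and Tits.

**Proposition 2.1** ([12], Addendum 1.3). *Let $X$ be an irreducible symmetric space of noncompact type and rank at least two. Every homeomorphism of $\partial X$ that preserves $\angle$ is induced by a homothety of $X$.*

This homothety is an isometry, since it preserves the negative minimum of the sectional curvature.

Let $K_o$ be the identity component of the group of isometries that fix $o$ and act trivially on the Euclidean factor. The maximal flats through $o$ are orthogonal to the orbits of $K_o$. Every geodesic parallel to a geodesic through $o$ lies in one of these flats. Almost every point $y$ is *regular*, that is, it lies in only one such flat $F$. In this case $(T_yF)^\perp$ is the tangent space of $K_oy$ and is the orthogonal sum of the root spaces. For $v\in T_yF$, the operator $\Lambda_v$ vanishes on $T_yF$ and is scalar on each root space. Each vector of a root space is the value at $y$ of a Killing field of $K_o$ whose restriction to $F$ is a function times a parallel field.

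The *Hilbert ball* $\mathbb B$ is the open unit ball of a complex Hilbert space $\mathcal H$, where we assume $\dim\mathcal H\ge2$. On $\mathbb C\oplus\mathcal H$ put $[\mathbf z,\mathbf w]=(z',w')-z_0\overline{w_0}$, and represent $x\in\mathbb B$ by $\mathbf x=(1,x)/\sqrt{1-|x|^2}$, up to a unimodular factor. The metric is given by $\cosh d(x,y)=|[\mathbf x,\mathbf y]|$. Unit speed geodesics have the form $\mathbf x\cosh t+\mathbf u\sinh t$, with $[\mathbf u,\mathbf x]=0$ and $[\mathbf u,\mathbf u]=1$. For $\mathcal H=\mathbb C^n$ this space is $\mathbb CH^n$. The above facts on Jacobi fields, $P_C$, $\nu$ and Busemann functions, including (1), hold in every dimension. We will not use $S$ or $\phi$ in infinite dimension.

Finally, let $X$ be $\mathbb B$, a quaternionic hyperbolic space $\mathbb HH^n$ with $n\ge2$, or the Cayley plane $\mathbb OH^2$, with curvature in $[-4,-1]$. Up to scale, these include all rank one symmetric spaces of noncompact type and nonconstant curvature.

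* **(R1)** For a unit vector $v$ we have $v^\perp=V\oplus H$, with $\Lambda_v=2$ on $V$ and $\Lambda_v=1$ on $H$. The space $\mathbb Rv\oplus V$ is tangent to a totally geodesic real hyperbolic space $L_v$ of dimension $2$, $4$ or $8$, called an *$\mathbb F$-line*. We have $L_w=L_v$ for every unit vector $w$ tangent to $L_v$. This $\mathbb F$-line is the fixed set of an isometric involution that depends smoothly on $v$. We identify $\mathbb F$-lines with their involutions. Isometries are regarded as linear operators, on $\mathbb C\oplus\mathcal H$ or through the adjoint representation.

* **(R2)** For $\mathbb F=\mathbb H,\mathbb O$, one can identify the tangent space with $\mathbb F\oplus\mathbb F^{n-1}$ so that $v=(1,0)$, $H=\mathbb F^{n-1}$, and the tangent spaces of the nearby $\mathbb F$-lines through the same point are $\{(\omega,m\omega):\omega\in\mathbb F\}$, $m\in H$. Parallel transport preserves the family of tangent spaces of $\mathbb F$-lines. Right multiplications by the $3$ or $7$ standard imaginary units are skew operators on $H$, and their product is $\pm I$.

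* **(R3)** A path $\xi(s)$ in the sphere $\partial X$ is *horizontal* if the variation fields of geodesics ending at $\xi(s)$ are $O(e^t)$ as $t\to+\infty$. Any two points of $\partial X$ are joined by a piecewise smooth horizontal path. This is Chow's theorem for the usual distribution on $\partial X$. In $\mathbb B$ it is applied in a copy of $\mathbb CH^2$.

## 3. Main results

### 3.1. Reflecting in symmetric spaces

We begin with a criterion that does not require boundedness.

**Theorem 3.1.** *For a convex subset $C$ of a symmetric Hadamard manifold, the following are equivalent.*

1. *$R_C$ is nonexpansive.*
2. *$R_C$ is Lipschitz.*
3. *$S$ commutes with $\Lambda_\nu$ almost everywhere on $X\setminus C$.*

*Proof.* Clearly 1 implies 2. Assume 2, let $\nu$ be differentiable at $y$, and put $r=d_C(y)$. For $w\perp\nu(y)$, inequality (1) applies to the Jacobi field with $J(r)=w$ and $J'(r)=Sw$. Its component in the eigenspace of $\Lambda$ with eigenvalue $\mu>0$ is
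$$\frac1{2\mu}\Big(e^{\mu(t-r)}(\Lambda w+Sw)_\mu+e^{-\mu(t-r)}(\Lambda w-Sw)_\mu\Big).$$
Its component in $\ker\Lambda$ is affine in $t$.

Fix an eigenvalue $\lambda>0$. Let $\Pi$ be the orthogonal projection of $\nu^\perp$ onto the sum of the eigenspaces with eigenvalue at least $\lambda$. If $\Pi(\Lambda+S)w=0$, then $|J(t)|=o(e^{\lambda t})$ as $t\to+\infty$. By (1) the same holds for $|J(-t)|$, so $\Pi(\Lambda-S)w=0$. Therefore $\Pi w=0$ and $\Pi Sw=0$.

Thus $\ker\Pi(\Lambda+S)\subseteq\ker\Pi$. Since $\Pi(\Lambda+S)$ has rank at most that of $\Pi$, the two kernels are equal. It follows that $S$ preserves $\ker\Pi$, and so, being symmetric, it commutes with $\Pi$. As $\lambda$ was arbitrary, we obtain 3.

Assume 3, and let $y$ be a point where the two operators commute. Take a common orthonormal eigenbasis $(e_i)$ of $\nu^\perp$, with $\Lambda e_i=\lambda_ie_i$. The corresponding Jacobi fields are $f_i(t)e_i$, where
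$$f_i(t)=\alpha_i\cosh\lambda_it+\beta_i\frac{\sinh\lambda_it}{\lambda_i},\qquad f_i(r)=1 ,$$
and the quotient means $t$ if $\lambda_i=0$. Since $P_C$ is nonexpansive, $|f_i(0)|\le|f_i(t)|$ for $t\ge0$. Hence $\alpha_i\beta_i\ge0$ and $|f_i(-r)|\le1$.

The differential of $R_C$ at $y$ sends $e_i$ to $f_i(-r)e_i$ and $\nu$ to $-\nu$, so it has norm at most $1$. At almost every point of $C$ the differential is the identity. Since $R_C$ is locally Lipschitz, it is nonexpansive. ∎

In constant curvature $\Lambda$ is scalar on $\nu^\perp$, and we recover the nonpositively curved case of [9, Proposition 3.1]. For balls and horoballs $S$ is a function of $\Lambda$ on $\nu^\perp$, so their reflections are always nonexpansive. Horoballs show that boundedness is needed in the next result.

### 3.2. Bounded sets in spaces of rank one

**Theorem 3.2.** *Let $X$ be the Hilbert ball of finite or infinite dimension at least two, $\mathbb HH^n$ with $n\ge2$, or $\mathbb OH^2$. Let $C\subseteq X$ be bounded and convex. If $C$ is a ball, then $R_C$ is nonexpansive. Otherwise $R_C$ is not Lipschitz.*

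Suppose that $R_C$ is $\kappa$-Lipschitz. Fix $\rho>0$ with $e^{4\rho}>\kappa$, and put
$$D=\{d_C\le\rho\},\qquad M=\{d_C=\rho\},\qquad \ell(x)=L_{\nu(x)}\quad(x\notin C).$$
Then $M$ is a $C^{1,1}$ hypersurface and $\ell$ is locally Lipschitz. The spaces $V$ and $H$ are taken with respect to $\nu$.

**Lemma 3.3.** *There is $r>0$ with the following properties. For $x\in M$, let $p(x)=\exp_x(-r\nu(x))$, and let $u(x)$ be the unit vector at $p(x)$ that points to $x$.*

1. *The set $D\cap\ell(x)$ is the ball of $\ell(x)$ with center $p(x)$ and radius $r$. Its boundary sphere lies in $M$, and $\ell$ and $p$ are constant on this sphere.*
2. *Along a Lipschitz curve in $M$, $\dot p$ is orthogonal to $\ell(x)$ wherever it exists.*
3. *$\operatorname{diam}D=2r$.*
4. *Along a Lipschitz curve in $M$, at any time when $\dot x$ and $D_s\nu$ exist and $\dot x\in H$, we have $D_su\in H$ and $\langle D_su,\dot x\rangle\ge e^{-r}|\dot x|^2$.*

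*Proof.* The $V$-component of a Jacobi field as in (1) has the form $e^{2t}A_++e^{-2t}A_-$. Letting $t\to\infty$ in (1) gives
$$|A_-|\le\kappa|A_+|. \tag{2}$$
Since $\kappa e^{-4\rho}<1$, there is therefore a constant $\kappa'$ such that, along curves in $X\setminus D$,
$$|(D_s\nu)_V|\le\kappa'|\dot x_V| . \tag{3}$$

*Step 1. If $x\notin D$ and $L=\ell(x)$, then $\ell=L$ on $L\setminus D$.*

Take unit vectors $v\in T_xL$ and $w\perp T_xL$, and put $x(t,s)=\exp_x(tv+sw)$. The function $f(t,s)=d_C(x(t,s))$ is $C^{1,1}$ near the origin. Almost everywhere,
$$\partial_t\partial_sf=\partial_s\partial_tf=\langle D_s\nu,\partial_tx\rangle+\langle\nu,D_s\partial_tx\rangle .$$
Put $\varepsilon=|t|+|s|$. The vectors $D_s\partial_tx$, $(\partial_tx)_H$ and $(\partial_sx)_V$ are $O(\varepsilon)$. The vector $D_s\nu$ is bounded and orthogonal to $\nu$, and its $V$-component is $O(\varepsilon)$ by (3). Hence $\partial_t\partial_sf=O(\varepsilon)$.

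Integrate in $t$ and let $s\to0$. As $\partial_sf(0,0)=0$, we get $\partial_sf(t,0)=O(t^2)$, uniformly in $w$. Since $\partial_sx(t,0)=t^{-1}\sinh(t)\,w$, the component of $\nu(\exp_xtv)$ normal to $L$ is $O(t^2)$. So the derivative of $\ell$ at $x$ in the direction $v$ is zero.

This holds at every point outside $D$. Hence $\ell$ is constant along the integral curves of any locally Lipschitz vector field on $X\setminus D$ that is tangent to $\ell(y)$ at each $y$. Consider the relatively closed subset $E=\{y\notin D:\ell(y)=L\}$ of $L\setminus D$. Through each of its points there are $C^1$ curves in $E$ with any prescribed velocity tangent to $L$.

If a point $z\in L\setminus E$ were sufficiently close to a given point of $E$, it would have a nearest point in $E$. One of these curves would then lead closer to $z$, which is impossible. So $E$ is open in $L$. Since $L\setminus D$ is connected, the claim follows.

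The same conclusion holds for $x\in M$, because $\ell$ is constant along normal rays. In particular, for $x\in M$, the gradient of $d_D^2$ is tangent to $\ell(x)$ at all points of $\ell(x)$.

*Step 2. Transport of the sections of $D$.*

Let $x(s)$ be a Lipschitz curve in $M$, let $L_s=\ell(x(s))$, and let $\iota_s$ be the involution of $L_s$. Following Kato's construction for projections [11], put $Z_s=\frac12\dot\iota_s\iota_s$ and solve $\dot g_s=Z_sg_s$, $g_0=I$, in the isometry group. From $\iota_s^2=I$ we obtain
$$\dot\iota_s=Z_s\iota_s-\iota_sZ_s,\qquad\iota_sZ_s\iota_s=-Z_s .$$
The first identity gives $g_sL_0=L_s$. The second shows that the Killing field $Z_s$ is normal to $L_s$ along $L_s$. By Step 1, $d_D^2(g_sy)$ is constant in $s$ for each $y\in L_0$. Thus
$$g_s(D\cap L_0)=D\cap L_s. \tag{4}$$
If moreover $\dot x\in H$ almost everywhere, then $g_s^{-1}x(s)$ is a curve in $L_0$ whose velocity is normal to $L_0$. In that case $x(s)=g_sx(0)$.

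We claim that any two points of $M$ are joined by such a curve. The functions $e^{b_\xi}$, normalized at a fixed point, are uniformly strongly convex on $D$. Their gradients on $D$ depend on $\xi$ in a Lipschitz way. Hence the minimizer $x(\xi)$ of $b_\xi$ on $D$ exists, is unique, and is a Lipschitz function of $\xi$. These minimizers are exactly the points of $M$, and the normal geodesic through $x(\xi)$ ends at $\xi$. Along a horizontal path $\xi(s)$ we have $A_+=0$, so $A_-=0$ by (2), and $\dot x\in H$. The claim follows from (R3).

*Step 3. Proof of 1 and 2.*

For the moment, let $p(x)$ denote the circumcenter of the compact convex set $D\cap\ell(x)$. By Step 2, $d(x,p(x))$ is a constant $r$ on $M$. By Step 1 and continuity, every relative boundary point $y$ of $D\cap\ell(x)$ lies in $M$ and satisfies $\ell(y)=\ell(x)$. Thus $d(y,p(x))=r$, and $D\cap\ell(x)$ is a ball of radius $r$. It contains $x$ and $P_Cx$, so $r>0$.

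The vector $\nu(x)$ is the outer normal of this ball, which gives $p(x)=\exp_x(-r\nu(x))$. This proves 1 and shows that $p$ is Lipschitz. By (4), $p(x(s))=g_sp(x(0))$ along any Lipschitz curve. So 2 holds almost everywhere, and then at every point of differentiability because $\ell$ is continuous.

*Step 4. Proof of 3 and 4.*

Let $\delta=\operatorname{diam}D\ge2r$. Choose $x_n\in M$ and $y_n\in D$ with $d(x_n,y_n)\to\delta$. Since $D$ contains the ball of radius $\rho$ about $P_Cx_n$, we have $d(y_n,P_Cx_n)\le\delta-\rho$. By the CAT(0) cosine inequality, the angle at $x_n$ between $P_Cx_n$ and $y_n$ tends to zero. Hence the distance from $y_n$ to $\exp_{x_n}(-\delta\nu(x_n))$ tends to zero. By 1, the latter point is at distance $\delta-2r$ from $D$. This proves 3.

Let $x,y\in M$ and $d=d(x,y)$. By 3, $y$ is within distance $2r$ of $\exp_x(-2r\nu(x))$. The CAT($-1$) cosine inequality then gives
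$$\langle\nu(x),\exp_x^{-1}y\rangle\le-d\coth(2r)\tanh(d/2)\le-d\tanh(d/2).$$
Add the same inequality with $x$ and $y$ interchanged, and let $y\to x$ along the curve. We obtain $\langle D_s\nu,\dot x\rangle\ge|\dot x|^2$.

Now consider the Jacobi field of the variation $\exp(tu(x(s)))$. By 2 and the assumption on $\dot x$, it lies in $H$ at $t=0$ and at $t=r$, hence at all times. It therefore solves $J''=J$, and
$$D_su=J'(0)=\cosh r\,D_s\nu-\sinh r\,\dot x\in H .$$
This yields 4. ∎

*Proof of Theorem 3.2.* Reflections in balls are nonexpansive by Theorem 3.1. In $\mathbb B$ we apply that theorem in a copy of $\mathbb CH^2$ containing the center and the two given points.

For the converse it suffices to show that $p$ is constant. Indeed, $D$ is then a ball, and so is $C=\{x:\overline B(x,\rho)\subseteq D\}$.

*The quaternionic and Cayley cases.* Let $z(v)$ be a smooth, locally defined choice of a vector tangent to $L_v$ at the foot point of $v$. By Lemma 3.3(2), the form $\langle z(u),dp\rangle$ vanishes almost everywhere on its domain in $M$. It is the pullback of the Liouville form of $TX$ by a Lipschitz map, and such pullbacks commute with the exterior derivative. Hence, almost everywhere,
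$$\langle D_{w_1}z(u),dp(w_2)\rangle=\langle D_{w_2}z(u),dp(w_1)\rangle\qquad(w_1,w_2\in T_xM). \tag{5}$$

Fix a point where $\nu|_M$ is differentiable and (5) holds for all members $z$ of a local frame. By Lemma 3.3(4), $w\mapsto D_wu$ is an automorphism of $H$. Define $\Theta:H\to H$ by $\Theta(D_wu)=dp(w)$. In the coordinates (R2), if $z(u)=(\zeta,0)$, then the $H$-component of $D_wz(u)$ is $(D_wu)\zeta$. Thus (5) reads
$$\langle h_1\zeta,\Theta h_2\rangle=\langle h_2\zeta,\Theta h_1\rangle\qquad(h_1,h_2\in H,\ \zeta\in\mathbb F).$$

Taking $\zeta=1$ shows that $\Theta$ is symmetric. Taking $\zeta$ imaginary shows that $\Theta$ anticommutes with right multiplication by $\zeta$. A product of an odd number of these multiplications is $\pm I$, so $\Theta=0$. By Lemma 3.3(1), $dp$ also vanishes on $V$. Thus $dp=0$ almost everywhere on the connected manifold $M$, and $p$ is constant.

*The Hilbert ball.* Represent $p=p(x)$ by $\mathbf p=(1,p)/\sqrt{1-|p|^2}$ and $u(x)$ by $\mathbf u=(u_0,u')$. Then $|u'|^2=1+|u_0|^2$, and this quantity is bounded on $M$. Define
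$$e(x)=u'/|u'| ,$$
a point of the unit sphere of $\mathcal H$. By Lemma 3.3(1), for $|\lambda|=1$ the point $\mathbf p\cosh r+\lambda\mathbf u\sinh r$ lies in $M$. At this point $p$ is unchanged and $e$ is multiplied by $\lambda$.

We first show that $e$ is bi-Lipschitz. Take $x_1,x_2\in M$. Apply Lemma 3.3(3) to the two points $\mathbf p_i\cosh r+\lambda_i\mathbf u_i\sinh r$, and again with $-\lambda_i$ in place of $\lambda_i$. Averaging the two Hermitian products removes the mixed terms. A suitable choice of the $\lambda_i$ then gives
$$\cosh^2r\,|[\mathbf p_1,\mathbf p_2]|+\sinh^2r\,|[\mathbf u_1,\mathbf u_2]|\le\cosh 2r .$$
Since $|u_1'||u_2'|-|u_{1,0}||u_{2,0}|\ge1$ and $|(e_1,e_2)|\ge1-\frac12|e_1-e_2|^2$, it follows that
$$\cosh d(p_1,p_2)-1\le1-|[\mathbf u_1,\mathbf u_2]|\le\tfrac12|u_1'||u_2'|\,|e_1-e_2|^2 .$$
So $p$ is a Lipschitz function of $e$. The vector $\mathbf u$ is a positive multiple of $((e,p),e)$, so $x$ is a Lipschitz function of $e$ as well. In particular, $e(M)$ is closed.

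We next show that $e(M)$ is open in the unit sphere. Fix a unit vector $e_0$, and put
$$\mathbf v=(0,\,u'-(u',e_0)e_0),\qquad q=[\mathbf v,\mathbf v]=|u'|^2\big(1-|(e,e_0)|^2\big).$$
Let $\mathbf w$ be the component of $\mathbf v$ in $\{\mathbf p,\mathbf u\}^\perp=H$. As $[\mathbf v,\mathbf u]=q$, we have
$$[\mathbf w,\mathbf w]=q-q^2+|[\mathbf v,\mathbf p]|^2\ge q(1-q).$$
Regard $-\mathbf w$ as a tangent vector at the point $\mathbf p\cosh r+\mathbf u\sinh r$, which represents $x$. This defines a bounded Lipschitz vector field on $M$, so its flow is complete. Along the flow, $\dot{\mathbf u}$ equals $D_su$ up to a real multiple of $i\mathbf u$, and that term does not affect $q$. By Lemma 3.3(4),
$$\dot q=2\langle D_su,\mathbf w\rangle\le-2e^{-r}q(1-q).$$
If $e_0$ is close to $e(x)$, then $q(x)<1$, so $q\to0$ along the flow line from $x$. Thus $|(e,e_0)|\to1$. Since $e(M)$ is closed and invariant under unimodular scalars, $e_0\in e(M)$. Therefore $e(M)$ is the whole unit sphere.

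We may now regard $p$ as a locally Lipschitz function on $\mathcal H\setminus\{0\}$ with $p(\lambda z)=p(z)$ for $\lambda\in\mathbb C\setminus\{0\}$. Lemma 3.3(2) gives $[\dot{\mathbf p},\mathbf u]=0$, that is, $(z,\dot p)=0$ almost everywhere along every segment that avoids $0$. So the function $f(z)=(z,p(z))$ has the continuous and complex linear differential $df_z=(\cdot,p(z))$.

On any subspace of finite dimension at least two, $f$ is therefore holomorphic off the origin and homogeneous of degree one. By Hartogs' theorem it is linear there. Hence $(w,p(z))=f(w)$ for all nonzero $z$ and $w$, and $p$ is constant. ∎

### 3.3. Bounded sets in arbitrary symmetric spaces

In higher rank we work with the boundary map. The proof below uses a property of the Tits boundary that is established in the Appendix.

**Proposition 3.4.** *Let $X$ be an irreducible symmetric space of noncompact type and nonconstant curvature. If $C$ is compact and convex and $R_C$ is nonexpansive, then $\phi=s_o$ on $\partial X$ for some $o\in X$.*

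*Proof.* In rank one this follows from Theorem 3.2. In higher rank, $\phi$ preserves $\angle$ by Proposition 4.1. It is thus a homeomorphism, and by Proposition 2.1 it is induced by an isometry $\sigma$. Since $\phi$ has no fixed point, Brouwer's theorem in $X\cup\partial X$ gives a point $o\in X$ fixed by $\sigma$.

Normalize the Busemann functions by $b_\xi(o)=0$, and put $h(\xi)=\max_Cb_\xi$. Given $\xi$, let $x$ maximize $b_{\sigma\xi}$ on $C$. The normal geodesic with initial velocity $\nabla b_{\sigma\xi}(x)$ comes from $\sigma\xi$. Since $\phi$ is injective, it ends at $\xi$. So $x$ is a critical point of the convex function $b_\xi+b_{\sigma\xi}$, and this function attains its minimum $m(\xi)\le0$ at $x$.

Also $b_\xi+b_{s_o\xi}\ge0$, since this convex function has a critical point at $o$. Hence
$$h(\sigma\xi)=m(\xi)-b_\xi(x)\le m(\xi)+b_{s_o\xi}(x)\le m(\xi)+h(s_o\xi)\le h(s_o\xi).$$
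Both $\sigma$ and $s_o$ act orthogonally on the unit sphere at $o$. So the continuous functions $h\circ\sigma$ and $h\circ s_o$ have the same integral over this sphere, and they must be equal. Thus $m(\xi)=0$, and $o$ minimizes $b_\xi+b_{\sigma\xi}$. This means that $\sigma\xi=s_o\xi$. ∎

Now let $X$ be any symmetric Hadamard manifold. Write $X=Y\times X_1\times\dots\times X_k$, where the $X_j$ are the de Rham factors of constant negative curvature and $Y$ is the product of the others, including the Euclidean one. We allow $k=0$, and $Y$ may be a point.

**Theorem 3.5.** *Let $C\subseteq X$ be compact and convex. Then $R_C$ is nonexpansive, or equivalently Lipschitz, if and only if there are $o\in Y$ and compact convex sets $E_j\subseteq X_j$ such that $C$ is a union of sets of the form*
$$K_oy\times\{d_{E_1}=t_1\}\times\dots\times\{d_{E_k}=t_k\},\qquad y\in Y,\ t_j\ge0 .$$
*In particular, if $X$ has no real hyperbolic factor, the condition is that $C$ be invariant under $K_o$ for some $o\in X$.*

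*Proof.* *Necessity.* Let $C_i$ be the projection of $C$ to a de Rham factor. A normal geodesic of $C_i$ lifts to a normal geodesic of $C$ whose other coordinates are constant. Squared distances add over the factors, so $R_{C_i}$ is nonexpansive. Its boundary map $\phi_i$ is the restriction of $\phi$.

Write a normal geodesic of $C$ as $\gamma(t)=(\gamma_i(a_it))_i$, with $a_i\ge0$ and $\gamma_i$ of unit speed. Suppose $a_i>0$ and put $\xi_i=\gamma_i(+\infty)$. Since $\phi$ is nonexpansive for $\angle$,
$$a_i=\cos\angle(\gamma(+\infty),\xi_i)\le\cos\angle(\gamma(-\infty),\phi_i\xi_i)=a_i\cos\angle(\gamma_i(-\infty),\phi_i\xi_i).$$
Therefore
$$\gamma_i(-\infty)=\phi_i(\gamma_i(+\infty)). \tag{6}$$

For each non-Euclidean factor of $Y$, Proposition 3.4 gives $\phi_i=s_{o_i}$. By (6), $\gamma_i$ is parallel to a geodesic through $o_i$, so it is orthogonal to the orbits of $K_{o_i}$. Let $o\in Y$ have the coordinates $o_i$ and any Euclidean coordinate. Then $\nabla d_C^2$ is everywhere orthogonal to the orbits of $K_o$. Hence $C$ is $K_o$-invariant.

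Now fix a real hyperbolic factor $X_j$. Let $\mathcal F$ be the family of its compact convex subsets with boundary map $\phi_j$. Any two sets $E,E'\in\mathcal F$ have the same normal geodesics, up to a shift of the parameter. So $\nabla d_E=\nabla d_{E'}$ outside a large ball, and $d_E-d_{E'}$ is a constant $t$ there. We may assume $t\ge0$.

A compact convex set $E$ is determined by $d_E$ outside any ball: it consists of the points $x$ with $d(x,y)\ge d_E(y)$ for all $y$ outside that ball. It follows that $E'=\{d_E\le t\}$. Thus $\mathcal F$ is totally ordered by inclusion, and it decreases in the Hausdorff metric to the compact convex set $E_j=\bigcap\mathcal F$. Passing to the limit, we see that every member of $\mathcal F$ is a sublevel set of $d_{E_j}$.

Write the points of $X$ as $(z,x)$ with $x\in X_j$, and fix $z$ such that the slice $\{x:(z,x)\in C\}$ is nonempty. For $\varepsilon>0$ put $E^\varepsilon=\{x:d_C(z,x)\le\varepsilon\}$. The convex function $d_C(z,\cdot)$ has nonzero gradient on $\partial E^\varepsilon$. So the normal geodesics of $E^\varepsilon$ are, up to parametrization, components of normal geodesics of $C$. By (6), $E^\varepsilon\in\mathcal F$. Letting $\varepsilon\to0$, we find that the slice is a sublevel set of $d_{E_j}$. This holds for every $j$, so $C$ has the stated form.

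*Sufficiency.* The function $d_C$ is $K_o$-invariant. Each nonempty slice of $C$ in $X_j$ is a compact convex union of level sets of $d_{E_j}$, hence a sublevel set. Therefore $d_C$ depends on $x_j$ only through $d_{E_j}(x_j)$.

Consider a point $(y,x_1,\dots,x_k)\notin C$ at which $\nu$ is differentiable, $y$ is regular, and no $x_j$ lies in $\partial E_j$. Almost every point outside $C$ is of this kind. The $Y$-component of $\nu$ is tangent to the maximal flat $F$ through $o$ and $y$. Let $w$ belong to a root space and let $Z$ be the corresponding Killing field from Section 2. Since $\nu$ is invariant under the flow of $Z$, we have $Sw=\nabla_\nu Z\in\mathbb Rw$.

For $x_j\notin E_j$, let $W_j\subseteq T_{x_j}X_j$ be the orthogonal complement of $\nabla d_{E_j}$. As $x_j$ moves along its level set, the $X_j$-component of $\nu$ remains a fixed multiple of the unit field $\nabla d_{E_j}$, and the other components do not change. So $SW_j\subseteq W_j$.

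Thus $S$ preserves the root spaces, the spaces $W_j$, and the orthogonal complement of their sum. The operator $\Lambda_\nu$ is scalar on each root space and on each $W_j$, and it vanishes on the complement. Theorem 3.1 applies. ∎

The next example describes the result for matrices.

**Example 3.6.** Let $\mathcal P_n$, $n\ge3$, be the space of real positive definite matrices with the affine invariant metric. It is the product of $\mathbb R$ and $SL_n(\mathbb R)/SO(n)$, so it has no real hyperbolic factor. By Theorem 3.5, a compact geodesically convex set $C\subseteq\mathcal P_n$ has a nonexpansive reflection if and only if there is $Q\in\mathcal P_n$ such that membership of $Z$ in $C$ depends only on the eigenvalues of $Q^{-1}Z$.

Consider an order interval $C=\{Z:Q_1\preceq Z\preceq Q_2\}$. It is compact, and it is convex because weighted geometric means are monotone. If $Q_2=cQ_1$, the above condition holds with $Q=Q_1$. Conversely, $K_Q$ acts by congruences, which preserve the order. If it preserves $C$, it fixes $Q_1$ and $Q_2$, so both are multiples of $Q$. Hence $R_C$ is nonexpansive when $Q_1$ and $Q_2$ are proportional, and it is not Lipschitz otherwise.

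### 3.4. Convergence results

For the sets found above, the convergence theorem of [9] holds without any assumption of constant curvature. The two sets need not have the same center $o$. Let $Tx$ be the midpoint of $x$ and $R_AR_Bx$.

**Theorem 3.7.** *Let $A$ and $B$ be intersecting convex subsets of a symmetric Hadamard manifold that satisfy condition 3 of Theorem 3.1, for instance sets as in Theorem 3.5. For every $x_0$, the sequence $x_n=T^nx_0$ converges to a point $x$, and $P_Bx_n\to P_Bx\in A\cap B$.*

*Proof.* We use the usual Fejér argument. The mapping $R=R_AR_B$ is nonexpansive and fixes every point of $A\cap B$. For any fixed point $z$ of $R$, the CAT(0) inequality gives
$$d(x_{n+1},z)^2\le d(x_n,z)^2-\tfrac14d(x_n,Rx_n)^2 .$$
So $(x_n)$ is bounded and $d(x_n,Rx_n)\to0$. Any cluster point $x$ is therefore fixed by $R$, and taking $z=x$ shows that $x_n\to x$. As in [9], $P_Bx$ is the midpoint of $R_Bx$ and $x=R_AR_Bx$, so it equals $P_AR_Bx\in A$. The continuity of $P_B$ completes the proof. ∎

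## 4. Appendix: A related property of the Tits boundary

We prove here the statement used in Proposition 3.4. The use of doubly transitive groups of projectivities is classical; see [12, Section 3]. For a related injectivity theorem for generalized polygons, see Bödi and Kramer [4].

Let $X$ be an irreducible symmetric space of noncompact type and rank at least two. Let $G$ be the identity component of its isometry group, whose Lie algebra $\mathfrak g$ is simple. The boundary $\partial X$ is a spherical building. We write $\operatorname{Ch}(\tau)$ for the set of chambers that contain a panel $\tau$, and we use the following standard facts [8, 16].

* **(B1)** Every $G$-orbit meets each closed chamber exactly once. If $\xi$ is interior to a chamber that contains $\eta$, then $\eta$ is the unique point of $G\eta$ nearest to $\xi$ for $\angle$.

* **(B2)** Two simplices are opposite if and only if they have interior points at angle $\pi$. For simplices of given types this is an open condition. If $\tau$ and $\tau'$ are opposite panels, each $\Delta\in\operatorname{Ch}(\tau)$ is opposite to all chambers of $\operatorname{Ch}(\tau')$ except one, denoted $\operatorname{pr}\Delta$. The map $\operatorname{pr}$ is a bijection.

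* **(B3)** The stabilizers of opposite panels $\tau,\tau'$ are $QN$ and $QN'$, where $Q$ is their intersection and $N,N'$ are their unipotent radicals. We have $\mathfrak g=\mathfrak n'\oplus\mathfrak q\oplus\mathfrak n$, with $\mathfrak n\ne0$. The groups $N$ and $N'$ act trivially on $\operatorname{Ch}(\tau)$ and $\operatorname{Ch}(\tau')$, respectively. The identity component of $Q$ is doubly transitive on $\operatorname{Ch}(\tau)$, which is the boundary of a symmetric space of rank one.

**Proposition 4.1.** *Let $\phi:\partial X\to\partial X$ be continuous, surjective and nonexpansive for $\angle$. Suppose that $\xi$ and $\phi\xi$ are the endpoints of a geodesic for every $\xi$. Then $\phi$ preserves $\angle$.*

*Proof.* Fix $o\in X$ and put $\psi=s_o\phi$. A product of two point symmetries belongs to $G$, so $\psi$ preserves every $G$-orbit. By (B1), $\psi$ agrees on each chamber with an element of $G$. It is thus a type-preserving simplicial map. By (B2), simplices with opposite images are themselves opposite.

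Call a pair of panels *admissible* if their images under $\psi$ are opposite. This is an open condition. For an admissible pair, $\psi$ commutes with $\operatorname{pr}$, since it maps non-opposite chambers to non-opposite chambers. Write $\Delta_1\sim\Delta_2$ if $\psi\Delta_1=\psi\Delta_2$. Then the projections between admissible panels preserve $\sim$.

Fix a panel $\tau$. By surjectivity there is a panel $\tau'$ such that $(\tau,\tau')$ is admissible. Take $n\in N$ and $n'\in N'$ near the identity, and write
$$n^{-1}n'=m'qm,\qquad m'\in N',\ q\in Q,\ m\in N .$$
Consecutive panels in the chain $\tau,\ \tau',\ n'\tau,\ n\tau',\ \tau$ form admissible pairs. Let $\Delta\in\operatorname{Ch}(\tau)$ and $\Delta'=\operatorname{pr}\Delta\in\operatorname{Ch}(\tau')$. Apply to the pair $(\Delta,\Delta')$ the three elements $n'$, $n'm^{-1}=nm'q$ and $nq$. This shows that the successive projections along the chain are
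$$\Delta\mapsto\Delta'\mapsto n'\Delta\mapsto nq\Delta'\mapsto q\Delta .$$
Hence $q$ belongs to the closed subgroup $Q_1\subseteq Q$ that preserves the closed relation $\sim$ on $\operatorname{Ch}(\tau)$.

Take $n=\exp(-sZ)$ and $n'=\exp(tZ')$. Differentiating $q$ at $t=0$ shows that the Lie algebra $\mathfrak q_1$ of $Q_1$ contains the $\mathfrak q$-component of $\operatorname{Ad}(\exp sZ)Z'$. Differentiating at $s=0$ shows that it contains the $\mathfrak q$-component of $[Z,Z']$.

Let $\mathfrak q_0$ be the span of these last components, for $Z\in\mathfrak n$ and $Z'\in\mathfrak n'$. It is an ideal of $\mathfrak q$, and so $\mathfrak n'\oplus\mathfrak q_0\oplus\mathfrak n$ is a nonzero ideal of $\mathfrak g$. Since $\mathfrak g$ is simple, $\mathfrak q_0=\mathfrak q_1=\mathfrak q$. By double transitivity, $\psi$ is either injective or constant on $\operatorname{Ch}(\tau)$.

It cannot be constant. Indeed, $\phi\Delta$ is opposite to $\Delta$ for every chamber $\Delta$, and by (B2) no chamber of $\operatorname{Ch}(\phi\tau)$ is opposite to all of $\operatorname{Ch}(\tau)$.

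Thus $\psi$ maps distinct adjacent chambers to distinct adjacent chambers. It takes each minimal gallery to a gallery of the same reduced type, so it preserves the Weyl distance between chambers. The angle between two points is determined by their $G$-orbits and by the Weyl distance between chambers that contain them. Therefore $\psi$ preserves $\angle$, and so does $\phi$. ∎
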